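\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ld}{\mathcal L}
\newcommand{\g}{\mathfrak g}
\newcommand{\h}{\mathfrak h}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\LARGE \bf
The Reduced Rank Hypersurface Germ Condition for Arbitrary Spectra and Its Sharp Degree Bound for Nearly Transitive Bilinear Systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The reduced rank hypersurface germ condition (RRHGC) asks whether a linear vector field on $\R^n$ is tangent to an irreducible homogeneous hypersurface of degree between $2$ and $n$. In the study of near-controllability of bilinear systems, it serves to exclude curved hypersurfaces of reduced rank points. An explicit criterion has been available for matrices with real spectrum. We give one for every real matrix and every degree bound. We then show that the bound $n$ can be lowered to a constant for nearly transitive systems: if the reduced rank points contain a curved hypersurface, then each coefficient matrix has a germ of degree at most $4$, and of degree $2$ when its spectrum is real. Both constants are optimal. For rational matrices these low-degree conditions are decidable in polynomial time. In contrast, we deduce from a lattice hardness theorem of Wan that the RRHGC itself is NP-complete for diagonal integer matrices.
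\end{abstract}

\section{Introduction}

Lie algebras of vector fields have been the main tool of nonlinear controllability theory since the 1970s \cite{sussmann,jurdjevic}. For bilinear systems the Lie algebra consists of matrices, and its rank at a state is found by linear algebra \cite{elliott}. Global conclusions are harder to reach. One obstacle is that the rank may drop on a set of measure zero which disconnects the state space.

Zhao and Tie treat this obstacle in the framework of near-controllability. They introduced near-transitivity for systems without drift in \cite{zhao2024}. In \cite{zhao2026} they studied systems with drift when the separating sets of reduced rank points are hyperplanes. A curved hypersurface of reduced rank points is invariant under every control vector field and has degree at most the dimension $n$. It is therefore excluded once a single coefficient matrix $B$ has no invariant hypersurface of this kind, that is, once $B$ fails the reduced rank hypersurface germ condition (RRHGC).

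The closest earlier work is \cite{source}, which corrects the test of \cite{zhao2026}. Its Theorem 1 characterizes the RRHGC by five conditions on the Jordan form, provided that all eigenvalues are real. For other matrices, its Theorem 2 restates the RRHGC as a quantified system of polynomial equations and inequalities in up to $\binom{2n-1}{n}$ unknown coefficients. First integrals of linear systems have also been built from real and complex Jordan chains \cite{gorbuzov}. The question here, however, concerns the least degree of an irreducible real invariant hypersurface.

This paper improves the classification of \cite{source} in three ways. First, Theorem~\ref{thm:main} removes the hypothesis on the spectrum and allows any degree bound. It thus determines the least degree $\delta(B)$ of a germ for every real matrix. Second, we show that germs of high degree are irrelevant to the reduced rank set. Theorem~\ref{thm:split} characterizes the matrices that can occur in a nearly transitive system whose complex reduced rank set has a curved component of codimension one. Theorem~\ref{thm:four} deduces that, for excluding hypersurfaces in nearly transitive systems, the condition $\delta(B)\le n$ can be replaced by $\delta(B)\le4$, and by $\delta(B)=2$ for real spectra. The number $4$ cannot be decreased. Third, Theorem~\ref{thm:complexity} shows that the new conditions can be checked in polynomial time for rational matrices, while the RRHGC is NP-hard. The hardness statement relies on a recent theorem of Wan \cite{wan}, which is not used elsewhere.

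Section II contains the classification and the degree bound. Section III gives an algorithm, the complexity results and two examples. Section IV summarizes the paper.

\section{Analysis of the RRHGC via Resonances}

\subsection{Problem Formulation}

For a square matrix $B$, write $X_B(x)=Bx$ and
\begin{equation*}
    \Ld_Bf(x)=\nabla f(x)^TBx .
\end{equation*}
A nonconstant homogeneous polynomial $f$ with $\Ld_Bf=\kappa f$ for a scalar $\kappa$ is a \emph{Darboux polynomial} of $B$, with \emph{cofactor} $\kappa$. The derivative of $f$ in a constant direction $v$ is denoted by $\partial_vf$. For an integer vector $c$, we write $c=c^+-c^-$, where $c^+$ and $c^-$ are nonnegative and have disjoint supports.

The next definition is that of \cite{source}, with the upper bound on the degree stated separately.

\begin{definition}
A polynomial $q\in\R[x_1,\ldots,x_n]$ is \emph{admissible} if it is homogeneous of degree at least $2$, is irreducible over $\R$, and has a real zero at which $\nabla q\ne0$. It defines a \emph{reduced rank hypersurface germ} of $B\in\R^{n\times n}$, or briefly a \emph{germ}, if in addition $X_B$ is tangent to $q=0$ at all real regular points. Let $\delta(B)$ be the least degree of a germ, with $\delta(B)=\infty$ if there is none. The RRHGC is the condition $\delta(B)\le n$.
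\end{definition}

An indefinite real quadratic form of rank at least $3$ is admissible, since a product of two linear forms has rank at most $2$. We also need the following facts. Parts 3) and 4) are the complex versions of steps in the proof of \cite[Theorem 1]{source}.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item An admissible $q$ defines a germ of $B$ if and only if $\Ld_Bq=\kappa q$ for some $\kappa\in\R$.
\item An admissible polynomial is irreducible over $\CC$.
\item Let $X=S+N$ be the decomposition of a complex matrix into commuting semisimple and nilpotent parts. If $f$ is homogeneous and $\Ld_Xf=\kappa f$, then $\Ld_Nf=0$.
\item If $\beta,\beta'\in\Z_{\ge0}^s$ have disjoint supports and the entries of $\beta-\beta'$ have greatest common divisor $1$, then $y^\beta-y^{\beta'}$ is irreducible in $\CC[y_1,\ldots,y_s]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1) is \cite[Lemma 1]{source}.

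For 2), a polynomial that is irreducible over $\R$ but not over $\CC$ is a scalar multiple of some $f\bar f$. Both factors vanish at each of its real zeros, so its gradient vanishes there too.

For 3), the operators $\Ld_S$ and $\Ld_N$ commute on the forms of a given degree. The first is diagonalizable and the second is nilpotent. Hence $\Ld_N$ is the nilpotent part of $\Ld_X$, and it annihilates every eigenvector of $\Ld_X$.

For 4), a unimodular monomial substitution turns $y^{\beta-\beta'}-1$ into $y_1-1$. Thus the binomial is irreducible as a Laurent polynomial. In any factorization into two polynomials, one factor is therefore a scalar times a monomial. That monomial divides both $y^\beta$ and $y^{\beta'}$, so it equals $1$.
\end{proof}

\subsection{Arbitrary-Spectrum Case}

Let $B\in\R^{n\times n}$ have $k$ Jordan blocks over $\CC$ and $s$ distinct eigenvalues. List the latter as
\begin{equation*}
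    \lambda_1,\ldots,\lambda_r\in\R,\qquad
    a_l\pm\ii b_l\quad(b_l>0,\ 1\le l\le p),
\end{equation*}
so that $s=r+2p$.

\begin{theorem}[Arbitrary-Spectrum Case]
\label{thm:main}
Let $B\in\R^{n\times n}$ and let $D\ge2$ be an integer. Then $\delta(B)\le D$ if and only if at least one of the following conditions holds:
\begin{align*}
\mathrm{(C1)}\quad& n-k\ge2;\\
\mathrm{(C2)}\quad& k-s\ge2;\\
\mathrm{(C3)}\quad&\text{some nonzero }(u,v)\in\Z^r\times\Z^p\text{ satisfies}\\
&\textstyle\sum_ju_j+2\sum_lv_l=0,\\
&\textstyle\sum_ju_j\lambda_j+2\sum_lv_la_l=0,\\
&\|u\|_1+2\|v\|_1\le2D;\\
\mathrm{(C4)}\quad&\text{some nonzero }w\in\Z^p\text{ satisfies}\\
&\textstyle\sum_lw_lb_l=0,\quad\|w\|_1\le D.
\end{align*}
In particular, $B$ satisfies the RRHGC if and only if one of them holds with $D=n$.
\end{theorem}

The last two conditions have a common description. A \emph{resonance of order $d$} is a pair of different multisets, each consisting of $d$ eigenvalues of $B$, that have the same sum. An eigenvalue may be used any number of times, regardless of its multiplicity in $B$. The resonance is \emph{real} if the common sum is real. Every resonance has order at least $2$.

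\begin{lemma}
\label{lem:res}
$B$ has a real resonance of order at most $D$ if and only if (C3) or (C4) holds.
\end{lemma}

\begin{proof}
Encode a multiset by $\beta=(\alpha,\gamma,\eta)\in\Z_{\ge0}^{r+p+p}$, where the three parts count the eigenvalues $\lambda_j$, $a_l+\ii b_l$ and $a_l-\ii b_l$. Its sum is real exactly when $\sum_l(\gamma_l-\eta_l)b_l=0$.

(Necessity) Let $\beta,\beta'$ be a real resonance of order $d\le D$. If $\gamma\ne\eta$ in one of the two multisets, then $w=\gamma-\eta$ satisfies (C4). Otherwise $\beta-\beta'$ has the form $(u,v,v)$ and $\|\beta-\beta'\|_1\le2d$, which gives (C3).

(Sufficiency) Under (C3) and (C4), respectively, take
\begin{align}
    \beta&=(u^+,v^+,v^+),&\beta'&=(u^-,v^-,v^-),\label{eq:res3}\\
    \beta&=(0,w^+,w^-),&\beta'&=(0,w^-,w^+).\label{eq:res4}
\end{align}
These are real resonances of orders $\frac12\|u\|_1+\|v\|_1$ and $\|w\|_1$.
\end{proof}

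We can now prove Theorem~\ref{thm:main}.

\begin{proof}
Choose a basis of the complex linear forms consisting of $k$ Jordan chains. A chain $y_1,\ldots,y_m$ for an eigenvalue $\mu$ satisfies
\begin{equation*}
    \Ld_By_1=\mu y_1,\qquad \Ld_By_j=\mu y_j+y_{j-1}\quad(j\ge2).
\end{equation*}
We call $y_1$ its \emph{eigenform}. The chains are chosen real for real eigenvalues and mutually conjugate for conjugate eigenvalues. Taking real and imaginary parts then gives real coordinates on $\R^n$.

(Sufficiency) In the first two cases we exhibit an indefinite real quadratic Darboux polynomial of rank $3$ or $4$. Those involving only real eigenvalues are taken from \cite{source}.

\paragraph*{Case \textnormal{(C1)}}
Suppose that a nonreal eigenvalue $\mu$ has a chain of length at least $2$. Then
\begin{equation*}
    \Ld_B(\bar y_1y_2)=2(\re\mu)\,\bar y_1y_2+|y_1|^2,
\end{equation*}
so $q=\im(\bar y_1y_2)$ has cofactor $2\re\mu$. Otherwise all chains of length greater than $1$ are real. Since $n-k\ge2$, either one of them has length at least $3$, or there are two of them. Take $q=y_2^2-2y_1y_3$ in the first situation and $q=y_1y_2'-y_2y_1'$ in the second.

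\paragraph*{Case \textnormal{(C2)}}
If a nonreal eigenvalue has two eigenforms $y,y'$, take $q=|y|^2-|y'|^2$. Otherwise, either a real eigenvalue has three eigenforms $y,y',y''$, or two real eigenvalues have eigenforms $y,y'$ and $z,z'$. Take $q=y^2+(y')^2-(y'')^2$ or $q=yz+y'z'$, respectively.

\paragraph*{Cases \textnormal{(C3)} and \textnormal{(C4)}}
Divide $(u,v)$ or $w$ by the greatest common divisor of its entries. Choose one eigenform $\xi_j$ for each $\lambda_j$ and one eigenform $z_l$ for each $a_l+\ii b_l$, and put $y=(\xi,z,\bar z)$. With $\beta,\beta'$ as in \eqref{eq:res3} or \eqref{eq:res4}, let
\begin{equation*}
    f=y^\beta-y^{\beta'} .
\end{equation*}
This is a Darboux polynomial with real cofactor and with degree between $2$ and $D$. It is irreducible by part 4) of Lemma~\ref{lem:basic}. In case (C3) it is real, and we put $q=f$. In case (C4) we put
\begin{equation*}
    q=f/(2\ii)=\im\bigl(z^{w^+}\bar z^{\,w^-}\bigr).
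\end{equation*}
There is a point of $\R^n$ at which all $\xi_j$ and $z_l$ equal $1$. At this point $f=0$, and the gradient of $f$ with respect to $y$ is $\beta-\beta'\ne0$. Hence $q$ defines a germ.

(Necessity) Suppose that (C1) and (C2) fail. Let $q$ define a germ of degree $d\le D$, with cofactor $\kappa\in\R$. We carry out the reduction of \cite{source} over $\CC$.

The nilpotent part $N$ of $B$ has rank $n-k\le1$. If $N\ne0$, then $\Ld_N=y_1\,\partial/\partial y_2$ for the unique chain of length $2$. By part 3) of Lemma~\ref{lem:basic}, $q$ does not involve $y_2$. In either case, $q$ is a polynomial in the $k$ eigenforms.

To each monomial of $q$, assign the multiset of the eigenvalues of its $d$ factors. Since $\Ld_Bq=\kappa q$, each such multiset has sum $\kappa$. Assume that they all coincide. As $k-s\le1$, every eigenvalue has a single eigenform, except possibly one eigenvalue that has two. Then $q$ is a monomial, or a monomial times a homogeneous polynomial in two variables. It is thus a product of $d\ge2$ complex linear forms, contrary to part 2) of Lemma~\ref{lem:basic}.

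So two of the multisets differ, and they form a real resonance of order $d$. Lemma~\ref{lem:res} gives (C3) or (C4).
\end{proof}

\begin{remark}
For a real spectrum and $D=n$, condition (C1) is the disjunction of (R1) and (R2) in \cite[Theorem 1]{source}, (C2) is the disjunction of (R3) and (R4), and (C3) is equivalent to (R5). For a general spectrum, Theorem~\ref{thm:main} shows that the growth rates and the frequencies can be examined separately.
\end{remark}

\subsection{Nearly Transitive Systems}

Consider the strictly bilinear system
\begin{equation*}
    \dot x=\sum_{j=1}^m u_j(t)B_jx,\qquad x\in\R^n,
\end{equation*}
and let $\g$ be the Lie algebra generated by $B_1,\ldots,B_m$. A point $x$ has \emph{reduced rank} if $\g x\ne\R^n$. Using the terminology of \cite{zhao2024}, we call $\g$ \emph{nearly transitive} if such points form a set of measure zero. They form an algebraic set, so it is equivalent that $\g x=\R^n$ for one $x$.

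For nearly transitive $\g$, let $\Delta_\g$ be the greatest common divisor of the polynomials
\begin{equation}
    \det[\,Y_1x\ \cdots\ Y_nx\,],\qquad Y_1,\ldots,Y_n\in\g.
    \label{eq:minors}
\end{equation}
It is homogeneous of degree at most $n$, and it is the same over $\R$ and over $\CC$. The reduced rank set is the union of $\{\Delta_\g=0\}$ and an algebraic set of dimension at most $n-2$.

\begin{definition}
A nearly transitive $\g$ has a \emph{reduced rank hypersurface} if $\Delta_\g$ has an admissible factor.
\end{definition}

If there is no such factor, the reduced rank set consists of finitely many hyperplanes and a set of dimension at most $n-2$.

The complexification of a nearly transitive $\g$ defines a prehomogeneous vector space, and the next lemma is a standard fact of that theory \cite{sato}.

\begin{lemma}
\label{lem:factor}
Let $\g$ be nearly transitive, and let $f$ be homogeneous and irreducible over $\CC$. Then $f$ divides $\Delta_\g$ if and only if $f$ is a Darboux polynomial of every $X\in\g$.
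\end{lemma}

\begin{proof}
(Necessity) Conjugation by $e^{tX}$ preserves $\g$. Hence the substitution $x\mapsto e^{tX}x$ preserves the span of \eqref{eq:minors}, and it preserves $\Delta_\g$ up to a scalar. So $f(e^{tX}x)$ is proportional to one of the finitely many irreducible factors of $\Delta_\g$. By continuity in $t$, that factor is $f$. Differentiating at $t=0$ gives $\Ld_Xf\in\CC f$.

(Sufficiency) At a complex regular zero $x$ of $f$, all vectors $Xx$ with $X\in\g$ lie in the tangent hyperplane. So all determinants \eqref{eq:minors} vanish there. These points are Zariski dense in $\{f=0\}$, and hence $f$ divides each determinant.
\end{proof}

Thus a reduced rank hypersurface forces $\delta(B)\le n$ for every $B\in\g$, which is the reason for testing the RRHGC. Much more is true.

\begin{definition}
A matrix $B\in\R^{n\times n}$ is \emph{quadratically resonant} if it satisfies (C1) or (C2), or has a resonance of order $2$, real or not.
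\end{definition}

\begin{theorem}
\label{thm:split}
A matrix $B\in\R^{n\times n}$ belongs to some nearly transitive $\g$ for which $\Delta_\g$ has a nonlinear irreducible factor over $\CC$ if and only if $B$ is quadratically resonant.
\end{theorem}

The necessity proof decomposes a Lie algebra under an element whose eigenvalue differences are distinct. This device is familiar from the work of Jurdjevic and Kupka \cite{kupka} and of Gauthier and Bornard \cite{gauthier} on strongly regular control matrices.

\begin{proof}
(Necessity) Let $B\in\g$, and let $f$ be a nonlinear irreducible factor of $\Delta_\g$. Suppose that $B$ is not quadratically resonant.

\paragraph*{Step 1 (removing inessential variables)}
Put $W=\{v\in\CC^n:\partial_vf=0\}$. For $X\in\g$ we have $\Ld_Xf\in\CC f$ by Lemma~\ref{lem:factor}. The identity
\begin{equation*}
    \partial_{Xv}f=\partial_v(\Ld_Xf)-\Ld_X(\partial_vf)
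\end{equation*}
then shows that $XW\subseteq W$. So $f$ and $\g$ descend to $V=\CC^n/W$. On $V$ the polynomial $f$ is still irreducible and nonlinear, and $\partial_vf\ne0$ for all $v\ne0$. Define the complex Lie algebra
\begin{equation*}
    \h=\{X\in\mathfrak{gl}(V):\Ld_Xf\in\CC f\}.
\end{equation*}
It contains the image of $\g$, so $\h x=V$ for some $x\in V$. It has two further properties:
\begin{itemize}
\item[(a)] $\h$ contains the nilpotent part of each of its elements;
\item[(b)] $\h$ contains no nilpotent element of rank one.
\end{itemize}
Property (a) follows from part 3) of Lemma~\ref{lem:basic}. For (b), let $Xx=\ell(x)v$ be such an element. The same lemma gives $0=\Ld_Xf=\ell\,\partial_vf$, which is impossible.

\paragraph*{Step 2 (the operator induced by $B$)}
Let $\hat B\in\h$ be the image of $B$. Its nilpotent part is induced by that of $B$, so it has rank at most $n-k\le1$. By (a) and (b) it is zero. Hence $V$ is the direct sum of the eigenspaces $V_\lambda$ of $\hat B$.

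The space $V_\lambda\cong V/(\hat B-\lambda I)V$ is a quotient of $\CC^n/(B-\lambda I)\CC^n$. So $\dim V_\lambda$ is at most the number of Jordan blocks of $B$ for $\lambda$. Since $k-s\le1$, all the $V_\lambda$ are lines, except possibly one that is a plane.

\paragraph*{Step 3 ($\h$ commutes with $\hat B$)}
The operator $\operatorname{ad}\hat B$ on $\mathfrak{gl}(V)$ is diagonalizable and acts on $\operatorname{Hom}(V_\mu,V_\lambda)$ as $\lambda-\mu$. If $\lambda-\mu=\lambda'-\mu'\ne0$, then $\lambda+\mu'=\lambda'+\mu$. There is no resonance of order $2$ and $\lambda\ne\mu$, so $(\lambda,\mu)=(\lambda',\mu')$.

Each eigenspace of $\operatorname{ad}\hat B$ with nonzero eigenvalue is therefore a single space $\operatorname{Hom}(V_\mu,V_\lambda)$ with $\lambda\ne\mu$. One of $V_\lambda,V_\mu$ is a line, so the nonzero elements of this space are nilpotent of rank one. By (b), none of them lies in $\h$. As $\h$ is invariant under $\operatorname{ad}\hat B$, it is the sum of its intersections with the eigenspaces. We conclude that
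\begin{equation}
    \h\subseteq\bigoplus_\lambda\mathfrak{gl}(V_\lambda).
    \label{eq:block}
\end{equation}

\paragraph*{Step 4 ($\h$ is diagonal)}
Every nilpotent element on the right of \eqref{eq:block} has rank at most one. By (a) and (b), every $X\in\h$ is diagonalizable, and hence so is $\operatorname{ad}X$ on $\h$. If $Y\in\h$ and $[X,Y]=cY$ with $c\ne0$, then $Y$ shifts the eigenvalues of $X$ by $c$. So $Y$ is nilpotent as well as diagonalizable, and $Y=0$. Thus $\h$ is abelian, and it consists of diagonal matrices in a suitable basis.

The equality $\h x=V$ requires $\dim\h\ge\dim V$, so $\h$ contains all diagonal matrices. A common Darboux polynomial of these is a scalar times a monomial. This contradicts the fact that $f$ is irreducible and nonlinear.

(Sufficiency) For a complex homogeneous polynomial $f$, consider the real Lie algebra
\begin{equation*}
    \g_f=\{X\in\R^{n\times n}:\Ld_Xf\in\CC f\}.
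\end{equation*}
By Lemma~\ref{lem:factor}, it suffices to find a quadratic Darboux polynomial $f$ of $B$, irreducible over $\CC$, such that $\g_f$ is nearly transitive.

\paragraph*{Case $\delta(B)=2$}
Let $f=x^TQx$ define a germ of $B$, with $Q$ real symmetric, and choose $x_0\in\R^n$ with $f(x_0)\ne0$. For each $v$ with $v^TQx_0=0$, the matrix $X=(vx_0^T-x_0v^T)Q$ satisfies $\Ld_Xf=0$ and $Xx_0=f(x_0)v$. Since also $I\in\g_f$, we obtain $\g_fx_0=\R^n$.

\paragraph*{Case $\delta(B)>2$}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:res}, (C1) and (C2) fail and there is no real resonance of order $2$. For eigenvalues $\mu,\nu$, compare $\mu+\bar\mu$ with $\nu+\bar\nu$, and $\mu+\bar\nu$ with $\nu+\bar\mu$. This gives
\begin{align}
    \re\mu=\re\nu&\ \Longrightarrow\ \nu\in\{\mu,\bar\mu\},\label{eq:re}\\
    \im\mu=\im\nu\ne0&\ \Longrightarrow\ \nu=\mu.\label{eq:im}
\end{align}
By hypothesis there is a resonance $\mu_1+\mu_2=\mu_3+\mu_4\notin\R$. Its two sides have no eigenvalue in common.

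No two of the four terms are conjugate. On the same side, this would make the sum real. If, say, $\mu_3=\bar\mu_1$, then \eqref{eq:re} gives $\mu_4=\bar\mu_2$, and the sum is again real. Moreover, at most one term is real. Two real terms on the same side give a real sum, and real terms on opposite sides contradict \eqref{eq:im}. Finally, $\mu_1=\mu_2$ and $\mu_3=\mu_4$ cannot both hold. We may therefore label the terms so that $\mu_1\ne\mu_2$ and $\mu_2,\mu_3,\mu_4\notin\R$.

Let $y_j$ be an eigenform for $\mu_j$, with $y_4=y_3$ if $\mu_4=\mu_3$. Let $y'\in\CC^e$, $e\in\{1,2\}$, collect the distinct forms among $y_3,y_4$. Put
\begin{equation*}
    h(y')=y_3y_4,\qquad f=y_1y_2-h(y').
\end{equation*}
Then $f$ is a Darboux polynomial of $B$ of rank $3$ or $4$. Let $\mathbb F=\R$ if $\mu_1$ is real, and $\mathbb F=\CC$ otherwise. Since no two terms are conjugate, $(y_1,y_2,y')$ can be completed to a real linear isomorphism
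\begin{equation*}
    (y_1,y_2,y',x''):\R^n\to\mathbb F\times\CC\times\CC^e\times\R^{n''}.
\end{equation*}
In these coordinates, $\g_f$ contains the vector fields
\begin{align*}
    &(\sigma y_1,\ \sigma y_2,\ \sigma y',\ 0),&&\sigma\in\mathbb F,\\
    &(0,\ 2\tau y_2,\ \tau y',\ 0),&&\tau\in\CC,\\
    &(0,\ \nabla h(y')^Tt,\ y_1t,\ 0),&&t\in\CC^e,\\
    &(0,\ 0,\ 0,\ (\re y_1)c),&&c\in\R^{n''},
\end{align*}
with cofactors $2\sigma$, $2\tau$, $0$ and $0$. Their values at $(1,1,0,0)$ span the whole space. So $\g_f$ is nearly transitive.
\end{proof}

\begin{theorem}[Sharp Degree Bound]
\label{thm:four}
\begin{enumerate}
\item If a nearly transitive $\g$ has a reduced rank hypersurface, then $\delta(B)\le4$ for every $B\in\g$.
\item A real matrix $B$ with real spectrum belongs to some such $\g$ if and only if $\delta(B)=2$.
\item For $n=16$, there are such a $\g$ and a matrix $B\in\g$ with $\delta(B)=4$.
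\end{enumerate}
\end{theorem}

\begin{proof}
1) By part 2) of Lemma~\ref{lem:basic} and Theorem~\ref{thm:split}, $B$ is quadratically resonant. Under (C1) or (C2) we have $\delta(B)=2$. Otherwise there is a resonance $\mu_1+\mu_2=\mu_3+\mu_4$. Adjoining $\bar\mu_1$ and $\bar\mu_2$ to both multisets produces a real resonance of order $4$. Lemma~\ref{lem:res} and Theorem~\ref{thm:main} give $\delta(B)\le4$.

2) For a real spectrum, the resonance of order $2$ above is already real, so $\delta(B)=2$. The converse is the case $\delta(B)=2$ in the proof of Theorem~\ref{thm:split}, where the factor $f$ is admissible.

3) Identify $\R^{16}$ with $\CC^8$, with coordinates $z_1,\ldots,z_4$, $\zeta_1,\ldots,\zeta_4$. Set $z_{j+4}=\bar z_j$ and $\zeta_{j+4}=\bar\zeta_j$, and read indices modulo $8$. The sixteen forms $z_j,\zeta_j$ are coordinates on the complexification of $\R^{16}$. Define
\begin{equation*}
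    \varphi=\sum_{j=1}^8\frac{\zeta_j}{z_jz_{j+1}z_{j+2}},
    \qquad q=z_1z_2\cdots z_8\,\varphi .
\end{equation*}
Then $q$ is a real homogeneous polynomial of degree $6$. It is linear in the $\zeta_j$, and their coefficients have no common factor, so it is irreducible. The real point with all $z_j=1$ and all $\zeta_j=0$ is a regular zero. Thus $q$ is admissible.

Each of the complex linear vector fields
\begin{align*}
    &z_j\partial_{z_j}+\zeta_j\partial_{\zeta_j}
      +\zeta_{j-1}\partial_{\zeta_{j-1}}+\zeta_{j-2}\partial_{\zeta_{j-2}},\\
    &z_j\partial_{\zeta_j}-z_{j+3}\partial_{\zeta_{j+1}}
\end{align*}
annihilates $\varphi$ and maps $z_1\cdots z_8$ to a scalar multiple of itself. The field $\sum_j\zeta_j\partial_{\zeta_j}$ maps $q$ to $q$. Since $q$ is real, the real and imaginary parts of all these fields lie in $\g_q$.

At the real point with all coordinates equal to $1$, the second family and the last field span the $\zeta$-directions. The first family then supplies the $z$-directions. Hence $\g_q$ is nearly transitive, and $q$ divides $\Delta_{\g_q}$ by Lemma~\ref{lem:factor}.

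Now let
\begin{equation*}
    (\mu_1,\ldots,\mu_4)=(1+\ii,\ 2+3\ii,\ 3+5\ii,\ 4+11\ii)
\end{equation*}
and $\mu_{j+4}=\bar\mu_j$. The equations
\begin{equation*}
    \dot z_j=\mu_jz_j,\qquad
    \dot\zeta_j=(\mu_j+\mu_{j+1}+\mu_{j+2})\zeta_j
\end{equation*}
define a real matrix $B$ with $\Ld_Bq=20q$, so $B\in\g_q$. Its eigenvalues in the upper half-plane are $\mu_1,\ldots,\mu_4$ and
\begin{equation*}
    6+9\ii,\quad 9+19\ii,\quad 8+15\ii,\quad 7+7\ii .
\end{equation*}

Apply Theorem~\ref{thm:main} with $D=3$. The spectrum is simple, so (C1) and (C2) fail. In (C3) we have $r=0$, $\sum_lv_l=0$ and $\|v\|_1\le3$. This would force two of the eight real parts to agree, but they are distinct. In (C4) all $b_l$ are odd, so $\|w\|_1$ must be even and hence equal to $2$. This is impossible because the $b_l$ are positive and distinct. Therefore $\delta(B)>3$, and part 1) gives $\delta(B)=4$.
\end{proof}

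\begin{remark}
The bound $4$ concerns the least degree of a germ of each individual matrix. The reduced rank hypersurface itself may have higher degree, as in part 3). For nonreal spectra, Theorem~\ref{thm:split} is an exact criterion for complex factors of $\Delta_\g$. We do not determine which quadratically resonant matrices with $\delta(B)\in\{3,4\}$ can occur together with an admissible real factor.
\end{remark}

\section{Algorithm and Examples}

The preceding criteria can be checked without computing eigenvalues. Let $\chi$ be the square-free part of the characteristic polynomial of $B$. Then $s=\deg\chi$. On each Jordan block, $\chi(B)$ has a one-dimensional kernel, so $k=\dim\ker\chi(B)$.

Let $C$ be the companion matrix of $\chi$. As in \cite{source}, let $H_d(C)$ represent $\Ld_C$ on the forms of degree $d$, and let $P_d$ be its characteristic polynomial. Since $C$ has simple spectrum, the roots of $P_d$ are the sums of the multisets of $d$ eigenvalues of $B$, each multiset being counted once. Put
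\begin{equation}
    G_d=\gcd(P_d,P_d').
    \label{eq:G}
\end{equation}
Then $B$ has a resonance of order $d$ exactly when $G_d$ is nonconstant, and a real one exactly when $G_d$ has a real root. By Theorem~\ref{thm:main} and Lemma~\ref{lem:res}, Algorithm~\ref{alg} is correct.

\begin{algorithm}[t]
\caption{Least degree of a germ}
\label{alg}
\begin{algorithmic}[1]
\Require A matrix $B\in\R^{n\times n}$ and an integer $D\ge2$
\Ensure $\delta(B)$ if $\delta(B)\le D$, and NO otherwise
\State Compute $\chi$, $s=\deg\chi$ and $k=\dim\ker\chi(B)$.
\If{$n-k\ge2$ or $k-s\ge2$}
    \State \Return $2$ \Comment{(C1) or (C2)}
\EndIf
\For{$d=2,\ldots,D$}
    \If{$G_d$ in \eqref{eq:G} has a real root}
        \State \Return $d$ \Comment{(C3) or (C4)}
    \EndIf
\EndFor
\State \Return NO
\end{algorithmic}
\end{algorithm}

To exclude reduced rank hypersurfaces, only $G_2$ is needed. By Theorem~\ref{thm:split}, a nearly transitive $\g$ has none as soon as one matrix $B\in\g$ satisfies
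\begin{equation}
    n-k\le1,\qquad k-s\le1,\qquad \deg G_2=0.
    \label{eq:test}
\end{equation}
This test succeeds whenever $\delta(B)>4$, by the proof of Theorem~\ref{thm:four}. In particular, for $n\ge4$ it succeeds whenever $B$ fails the RRHGC.

For the lower bound we use the following result from the revised version of Wan's preprint \cite[Theorem 3.5]{wan}, which builds on \cite{wan0}. Given a basis of a lattice $L\subseteq\Z^M$ and an integer $\rho\ge2$, it is NP-hard under deterministic polynomial-time reductions to distinguish between two cases:
\begin{itemize}
\item some nonzero $v\in L\cap\{0,1\}^M$ has $\|v\|_1<3\rho/2$;
\item every nonzero $v\in L$ has $\|v\|_1\ge2\rho$.
\end{itemize}
Taking $R=\min\{2\rho-1,M\}$ shows that it is NP-hard to decide, given $L$ and an integer $1\le R\le M$, whether
\begin{equation}
    \text{some }v\in L\text{ satisfies }0<\|v\|_1\le R.
    \label{eq:svp}
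\end{equation}

\begin{theorem}
\label{thm:complexity}
Let matrix entries be given in binary.
\begin{enumerate}
\item For rational $B$, test \eqref{eq:test} is decidable in polynomial time, and so is $\delta(B)\le D$ for each fixed $D$. The RRHGC is decidable in time $2^{O(n)}$ times a polynomial in the input length.
\item Deciding the RRHGC for diagonal integer matrices is NP-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
1) The matrix $H_d(C)$ has order $\binom{s+d-1}{d}$. This is at most $n^d$, and at most $4^n$ when $d\le n$. Ranks, characteristic polynomials, greatest common divisors and Sturm sequences over $\mathbb Q$ are computable in polynomial time.

2) Membership in NP follows from Theorem~\ref{thm:main}, with the vector in (C3) as a certificate. For hardness we reduce from \eqref{eq:svp}.

The Smith normal form, computable in polynomial time \cite{kannan}, yields $E\in\Z^{M\times M}$ and integers $d_j\ge0$ such that
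\begin{equation*}
    L=\{v\in\Z^M:(Ev)_j\in d_j\Z\text{ for all }j\}.
\end{equation*}
When $d_j>0$, reduce row $j$ modulo $d_j$, so that its entries lie in $[0,d_j)$. A vector $v\in\Z^M$ belongs to $L$ exactly when some $t\in\Z^M$ satisfies
\begin{equation}
    (Ev)_j=d_jt_j\ \text{ for all }j,\qquad t_j=0\ \text{ if }d_j=0.
    \label{eq:t}
\end{equation}
This $t$ is unique, and $\|t\|_1\le M\|v\|_1$.

Put $K=4MR$ and $n=K(R+1)-1$. Then $n\ge6M$, and $n$ is polynomial in $M$. Let $\Lambda\subseteq\Z^n$ consist of the vectors
\begin{equation*}
    c=(c_0,-c_0,0),\qquad c_0=\bigl(v,(K-1)v,t\bigr)\in\Z^{3M},
\end{equation*}
with $(v,t)$ satisfying \eqref{eq:t}. These are linear equations, so we can write $\Lambda=\{c\in\Z^n:Ac=0\}$ for an explicit integer matrix $A$ of polynomial size. Every $c\in\Lambda$ has coordinate sum zero and satisfies
\begin{equation}
    2K\|v\|_1\le\|c\|_1\le2(K+M)\|v\|_1.
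    \label{eq:norm}
\end{equation}
Since $(K+M)R\le n<K(R+1)$, statement \eqref{eq:svp} holds exactly when some $c\in\Lambda$ has $0<\|c\|_1\le2n$.

We merge the equations by the usual positional encoding. Let
\begin{equation*}
    T=1+2n\max_{i,j}|A_{ij}|,\qquad
    \lambda_j=\sum_iT^{i-1}A_{ij}.
\end{equation*}
If $c\in\Z^n$ and $\|c\|_1\le2n$, then $|(Ac)_i|<T$ for all $i$. Hence $\sum_jc_j\lambda_j=0$ if and only if $Ac=0$. The $\lambda_j$ have polynomial bit length. They are pairwise distinct, because by \eqref{eq:norm} the lattice $\Lambda$ contains no vector with $\|c\|_1=2$.

For $B=\operatorname{diag}(\lambda_1,\ldots,\lambda_n)$, conditions (C1), (C2) and (C4) therefore fail, and (C3) with $D=n$ is equivalent to \eqref{eq:svp}.
\end{proof}

\textbf{Example 1.} The matrix
\begin{equation*}
    B=\begin{bmatrix}1&-1&1&0\\1&1&0&1\\0&0&1&-1\\0&0&1&1\end{bmatrix}
\end{equation*}
is treated in \cite{source} through a $10\times10$ eigenvalue problem and a factorization test. Here $n=4$ and $k=2$, so (C1) gives $\delta(B)=2$ at once. The chain $y_1=x_3+\ii x_4$, $y_2=x_1+\ii x_2$ yields $\im(\bar y_1y_2)=x_2x_3-x_1x_4$, which is the germ found there.

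\textbf{Example 2.} Let
\begin{equation*}
    B=\begin{bmatrix}0&-1&0&0\\1&0&0&0\\0&0&1&-2\\0&0&2&1\end{bmatrix},
\end{equation*}
with eigenvalues $\pm\ii$ and $1\pm2\ii$. Condition (C4) holds with $w=(2,-1)$ and $D=3$. So $B$ satisfies the RRHGC, with the germ
\begin{equation*}
    2x_1x_2x_3-(x_1^2-x_2^2)x_4=0 .
\end{equation*}
The RRHGC thus does not exclude a hypersurface. However, the ten sums of two eigenvalues,
\begin{equation*}
    0,\quad\pm2\ii,\quad1\pm\ii,\quad1\pm3\ii,\quad2,\quad2\pm4\ii,
\end{equation*}
are distinct, so $\delta(B)=3$ and \eqref{eq:test} holds. No nearly transitive system with $B$ among its coefficient matrices has a reduced rank hypersurface, whatever the other matrices are.

The same happens in every dimension $n\ge3$ for $\operatorname{diag}(1,2,4,\ldots,2^{n-1})$. This matrix has the germ $x_2^3=x_1^2x_3$ but no resonance of order $2$.

\section{Conclusion}

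We have expressed the least degree of a reduced rank hypersurface germ of any real matrix through two counts of Jordan blocks and two families of integer relations, one among the growth rates and one among the frequencies. This extends the explicit RRHGC criterion from real spectra to all spectra. By Wan's hardness theorem, the RRHGC with its degree bound $n$ has no polynomial-time test unless $\mathrm P=\mathrm{NP}$. For excluding reduced rank hypersurfaces of nearly transitive systems, however, the bound can be lowered to $4$, and to $2$ for real spectra, and these values are optimal. For rational matrices, the resulting sufficient condition \eqref{eq:test} can be checked in polynomial time.

\end{document}
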